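\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\yn}{{\bf y}_n}
\newcommand{\Xn}{{\bf X}_n}
\newcommand{\en}{{\bf e}_n}
\newcommand{\mun}{{\boldsymbol\mu}_n}
\newcommand{\bx}{{\bf x}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bff}{{\bf f}}
\newcommand{\ac}{\alpha_c}
\newcommand{\pto}{\xrightarrow{p}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Burn-in of the Gibbs Sampler for Mixtures of $g$-priors\\
when the Design is Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scaled inverse chi-square mixtures of $g$-priors are model selection consistent
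without any eigenvalue condition on the design. Their posterior probabilities
are computed by Gibbs sampling, and we ask whether the sampler, too, works for
every design. Let the number of regressors $p$ be of order $n^b$, $0<b<1$. We
find a sharp threshold in $b$. Below it, one sweep from the full model reaches
the posterior whatever the design, and the random scan sampler has a cutoff
with a Gumbel profile. Above it, noise alone can delay the sampler for a time
exponential in a power of $n$, even if it starts at the true model, and we
determine the worst-case power for this start. For the mixture with scale $n^2$
and one degree of freedom the threshold is $b=2/3$. Beyond this value there is
a design on which the model size is a random walk in a random environment, and
the random scan is slow from every fixed model containing the true one. For the
Zellner-Siow prior the threshold is $1/3$. With scale $n^2$ and $p$ degrees of
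freedom, one sweep suffices for all $b<1$.
\end{abstract}

\section{Introduction}
Let $\yn$ be a vector of $n$ responses and $\Xn=(\bx_1,\ldots,\bx_p)$ a matrix
of $p$ centered regressors such that $({\bf 1}~\Xn)$ has rank $p+1$. Suppose
that
\begin{equation}
\yn=\mun+\en,
\end{equation}
with mean $\mun$ and error $\en$. A subset $\alpha$ of $\{1,\ldots,p\}$, of
size $p(\alpha)$, defines the normal linear model $M_\alpha$ in which
$\mun=\beta_0{\bf 1}+{\bf X}_\alpha\boldsymbol\beta_\alpha$. We write $\A$ for
the collection of all $2^p$ subsets. A mixture of $g$-priors \citep{Liang}
takes
\begin{equation}
p(\beta_0,\sigma^2|M_\alpha)=\frac1{\sigma^2},\qquad
\boldsymbol\beta_\alpha|\sigma^2,g,M_\alpha\sim
N\big({\bf 0},g\sigma^2({\bf X}_\alpha'{\bf X}_\alpha)^{-1}\big),\qquad
g\sim\pi(g).
\end{equation}
If $m_\alpha$ is the resulting marginal density of $\yn$, the posterior
probability of $M_\alpha$ is $\Pi(\alpha)\propto p(M_\alpha)m_\alpha$.

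\citet{Muk} proposed a scaled inverse chi-square density $\pi(g)$ with scale
$n^2$ and $\nu$ degrees of freedom. For $p=O(n^b)$, that paper shows that the
posterior probability of the true model tends to one if $\nu=1$ and $b<2/5$, or
if $\nu=p$ and $b<1/2$. The regressors may be as collinear as one likes, as
long as the true mean stays away from the wrong models. The posterior
probabilities reported in that paper are obtained, as is usual, from a Gibbs
sampler on $\A$ \citep{CGM}. This raises a question. Is the sampler as
indifferent to the design as the consistency theorem is, and does the answer
depend on $\nu$?

The convergence guarantees known to us for such samplers restrict the design.
\citet{YWJ} proved polynomial mixing of a Metropolis algorithm under a
$g$-prior. They assume a restricted eigenvalue condition, a bound on the
projections of the noise that is uniform over sparse models, and a sparsity
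prior on $\A$. They also showed by an example that a concentrated posterior
need not be easy to sample. \citet{Zhou} obtained faster rates for informed
proposals under conditions of the same kind. \citet{Atchade} treated a spike
and slab Gibbs sampler with a good starting point, again under conditions on
the design. These papers allow $p>n$, which we do not. \citet{ZR} analyzed two
special cases, independent and perfectly collinear regressors.

In this paper we impose no eigenvalue condition, and we find the exact exponent
of growth of $p$ up to which none is needed. The answer is governed by a single
index $\lambda$, defined in (\ref{index}). When $\lambda\to0$, one sweep from
the full model is enough for every design. When $\lambda$ is large, the
worst-case burn-in from the true model lies between $e^{c\lambda}$ and
$e^{C\lambda\log n}$. The barriers behind the lower bound separate models that
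all contain the true one, so no amount of signal removes them.

Section 2 describes the prior, the sampler and the assumptions. Section 3 deals
with rapid convergence and Section 4 with slow convergence. In Section 5 we
compare particular mixtures, and Section 6 contains concluding remarks. All
proofs are in the Appendix.

\section{Scaled Inverse Chi-square Mixture and the Gibbs Sampler}
We consider the family
\begin{equation}
\pi(g)\propto g^{-1-\nu/2}\exp\{-\tau^2\nu/(2g)\},\qquad
1\le\nu\le p,\quad n\le\tau^2\le n^2. \label{prior}
\end{equation}
The priors of \citet{Muk} have $\tau^2=n^2$. The prior of \citet{ZS} has
$\tau^2=n$ and $\nu=1$.

\subsection{Posterior probability}
Let $P_\alpha$ be the projection onto the span of $({\bf 1}~{\bf X}_\alpha)$.
Put $S_\alpha=\yn'(I-P_\alpha)\yn$ and
$\rho_\alpha=S_\alpha/S_\emptyset=1-R_\alpha^2$. Then \citep{Liang}
\begin{equation}
\frac{m_\alpha}{m_\emptyset}=\int_0^\infty
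\frac{(1+g)^{(n-1-p(\alpha))/2}}{(1+g\rho_\alpha)^{(n-1)/2}}\,\pi(g)\,dg .
\label{marg}
\end{equation}
Throughout, $p\to\infty$ and $p=O(n^b)$ for some $b<1$. The true model is
$\ac\in\A$, and $\A_2=\{\alpha:\alpha\not\supset\ac\}$. The design, $\ac$,
$\nu$ and $\tau$ may all depend on $n$. The following are assumed in every
result.

\vskip5pt
(A.1) $\mun'\mun\le Mn$ for a constant $M$.

\vskip5pt
(A.2) $\en\sim N_n({\bf 0},\sigma^2I)$, with $\sigma^2$ fixed.

\vskip5pt
(A.3) $\Delta/(p\log n)\to\infty$, where
$\Delta=\min_{\alpha\in\A_2}\mun'(I-P_\alpha)\mun$.

\vskip5pt
(A.4) $\max_{\alpha,\alpha'}p(M_\alpha)/p(M_{\alpha'})$ is bounded.

\vskip5pt\noindent
Assumption (A.3) is void if $\ac=\emptyset$. It is weaker than the separation
assumed in \citet[Theorem 3.1]{Muk}, which is $\Delta\ge\delta n^{1-s}$ with
$s<(1-b)/2$. Our results are stated in terms of
\begin{equation}
\omega=\sqrt{\frac{p}{\nu\tau^2}},\qquad \kappa=p\,\omega,\qquad
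\lambda=\kappa\sqrt{\log n}. \label{index}
\end{equation}
Up to constants, $\omega$ is the factor by which the marginal density penalizes
one more regressor in a model of size of order $p$.

\subsection{The sampler}
An \emph{update} at coordinate $j$ moves from $\alpha$ to $\alpha\cup\{j\}$ or
to $\alpha\smallsetminus\{j\}$, with probabilities proportional to their
posterior probabilities. The \emph{systematic scan} updates $j=1,\ldots,p$ in
turn, and these $p$ updates form a \emph{sweep}. The \emph{random scan} draws
$j$ uniformly at each step. If $\alpha_t$ is the model after $t$ steps, let
\[
d(t)=\max_{\mathcal B\subset\A}
\big|\Pr(\alpha_t\in\mathcal B\,|\,\yn)-\Pi(\mathcal B)\big|.
\]
This total variation distance is nonincreasing in $t$. It is a function of the
data, and its limits are taken in probability under the true model.

Some of our lower bounds apply to much more than the Gibbs sampler. By a
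\emph{$k$-local sampler} we mean any sequence of Markov kernels on $\A$,
possibly depending on $\yn$, each of which leaves $\Pi$ invariant and increases
the model size by at most $k$. Both scans are $1$-local. So are the
add-delete-swap Metropolis algorithm and its informed versions.

\section{Rapid Convergence for Arbitrary Designs}
\subsection{Starting from the full model}
The full model always contains the true one, so the next theorem applies to it
without any knowledge of $\ac$.

\begin{thm}\label{thm_fast}
Let the design be arbitrary, and let the Gibbs sampler start at a nonrandom
model $\alpha_0\supset\ac$.

(i) If $\lambda\to0$, then $\Pi(\ac)\pto1$ and the systematic scan satisfies
$d(p)\pto0$.

(ii) If $\lambda\log p\to0$ and $q_0=p(\alpha_0)-p(\ac)\to\infty$, then for
every real $x$ the random scan satisfies
\[
d\big(\lfloor p(\log q_0+x)\rfloor\big)\pto1-\exp(-e^{-x}).
\]
\end{thm}

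\begin{remark}
The path arguments of \citet{YWJ} need control of the posterior near every
model, and this is where conditions on the design enter. We control the
posterior only along the path that deletes the redundant regressors in the
order in which they are visited. That path does not depend on $\yn$, and the
$F$ statistics along it have distributions free of the design. A related use of
the full model as a starting point, for backward elimination, appears in
\citet{CB}.
\end{remark}

\begin{remark}
The consistency statement in (i) is only a step in the proof. It comes from a
moment bound (Lemma \ref{lm_mom}) that is close to the bounds of
\citet{Rossell} for a fixed $g$.
\end{remark}

\subsection{Starting from the null model}
The condition on the starting model cannot be dropped.

\begin{result}\label{res_null}
There are designs and means satisfying (A.1) and (A.3), and a constant $c>0$,
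such that every $1$-local sampler started at the null model has
$d(\lfloor n^{cp}\rfloor)\pto1$.
\end{result}

The example uses the familiar device of regressors that explain the mean
jointly but not separately. When $\lambda\to0$, the same posterior is thus
reached in $p$ updates from the full model and is not reached in $n^{cp}$
updates from the null model. In particular, Theorem \ref{thm_fast} cannot be
obtained from a bound that is uniform over starting models.

\section{Slow Convergence Beyond the Threshold}
In Result \ref{res_null} the sampler fails to find the signal. We now suppose
that it is given the signal at the start.

\subsection{Starting from the true model}
\begin{thm}\label{thm_true}
Suppose that $\lambda/\log n\to\infty$. There are constants $c,C>0$ with the
following properties.

(i) For every design, the random scan started at $\ac$ has
$d(\lceil e^{C\lambda\log n}\rceil)\pto0$.

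(ii) There are designs and means satisfying (A.1) and (A.3) such that every
$\kappa$-local sampler started at $\ac$ has
$d(\lfloor e^{c\lambda}\rfloor)\pto1$.
\end{thm}

\begin{remark}
In (ii) the redundant regressors follow a factor model with $r$ factors and
very small specific parts. Any $r$ of them span little more than the factor
space, so they fit little noise and are heavily penalized. Larger models can
use the specific parts, and together they carry almost all the posterior mass.
The sampler has to pass through the first kind of model to reach the second.
\end{remark}

\begin{remark}
A diffuse posterior is not in itself hard to sample. For an orthogonal design
with $g$ and $\sigma^2$ known and equal prior probabilities, the posterior is a
product measure and one sweep samples it exactly.
\end{remark}

\subsection{Starting from other models}
One may hope that a different start, such as the full model, avoids the
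difficulty. The next theorem gives a single design that defeats all starts
allowed in Theorem \ref{thm_fast}. Its condition $\nu\tau^2\ge np$ always holds
when $\tau^2=n^2$.

\begin{thm}\label{thm_all}
Suppose that $\nu\tau^2\ge np$, that $\kappa/(\log n)^3\to\infty$ and that all
models have the same prior probability. There are designs and means satisfying
(A.1) and (A.3) with the following property. For every nonrandom
$\alpha_0\supset\ac$ and every $t_n$ with $\log t_n=o(\kappa^{1/3})$, the
random scan started at $\alpha_0$ has $d(t_n)\pto1$.
\end{thm}

\begin{remark}
Here the redundant regressors are nearby points of a smooth curve in
$\mathbb R^n$, so that any $k$ of them span almost the same space. This is the
flat limit known from interpolation theory \citep{DF}. The model size then
performs a random walk in a random potential, as in \citet{Sinai}. Near its
maximum the potential looks like Brownian motion minus a parabola, which
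accounts for the cube root \citep{Chernoff,KP}. The position of the highest
peak is random, so that no fixed start lies on it.
\end{remark}

\section{Comparison of Some Existing Mixtures}
Let $p$ be of exact order $n^b$. For each mixture in Table \ref{tab} we have
$\lambda=n^{\gamma+o(1)}$, with $\gamma$ as shown. If $\gamma<0$, both parts of
Theorem \ref{thm_fast} hold. If $\gamma>0$, Theorem \ref{thm_true} shows that
the burn-in of the random scan from the true model is
\[
\exp\big(n^{\gamma+o(1)}\big)
\]
in the worst case over designs and means. For the second and third mixtures,
Theorem \ref{thm_all} also applies when $\gamma>0$.

\begin{table}[h]
\centering
\caption{Growth rates for which one sweep suffices for every design.}
\label{tab}
\begin{tabular}{lcccc}
\hline
Mixture & $\tau^2$ & $\nu$ & $\gamma$ & One sweep\\
\hline
Prior II of \citet{Muk} & $n^2$ & $p$ & $b-1$ & $b<1$\\
Prior I of \citet{Muk} & $n^2$ & $1$ & $(3b-2)/2$ & $b<2/3$\\
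$g$ concentrated near $n$ & $n$ & $p$ & $b-1/2$ & $b<1/2$\\
Zellner-Siow & $n$ & $1$ & $(3b-1)/2$ & $b<1/3$\\
\hline
\end{tabular}
\end{table}

\citet{Muk} favors $\nu=p$ over $\nu=1$ on statistical grounds when $n>2p$. The
table adds a computational reason. For $2/3<b<1$ the first choice needs one
sweep from the full model on every design. With the second, the random scan
from the full model can need $\exp(n^{(3b-2)/6-o(1)})$ updates.

\section{Concluding Remarks}
For the mixtures (\ref{prior}) we have located the exponent at which the Gibbs
sampler stops being reliable for arbitrary designs. Below it, the sampler
should be started at the full model.

The threshold is sharp in the exponent $b$, but a window of logarithmic width
in $\lambda$ is left open between Sections 3 and 4. Above the threshold our
upper bound is only for the start at the true model, and we do not claim that
the power $1/3$ in Theorem \ref{thm_all} is the worst possible. The slow
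examples are extremely collinear. Their true models have size
$\lfloor p/2\rfloor$, as in the simulations of \citet{Muk}; when both $\nu$ and
$p(\ac)$ are much smaller than $p$, the threshold may be higher. Finally, our
proofs use normality of the errors.

\appendix
\section{Appendix}
By scale invariance we take $\sigma=1$, and $n$ is always large. The letters
$c$ and $C$ denote positive constants that may change from line to line. They
depend only on the constants in (A.1), (A.4) and the bound $p=O(n^b)$. We write
w.h.p.\ for ``with probability tending to one''. By (\ref{prior}),
\begin{equation}
1/n\le\omega\le\sqrt{p/n},\qquad\text{so that}\qquad
c\log n\le\log(1/\omega)\le\log n. \label{omega}
\end{equation}
Let $F$ be the full model and $\theta=1-1/\log n$. For $\alpha\subset\alpha'$
put
\[
Y(\alpha,\alpha')=(S_\alpha/S_{\alpha'})^{(n-1)/2}\ge1 .
\]
The event $G=\{\|P_F\en\|^2\le2p,\ n/2\le S_F\le2n\}$ holds w.h.p. On $G$ we
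have $\|\en\|^2\le3n$, and (A.1) gives $\rho_\alpha\ge c$ for all $\alpha$.

We use the inequality of \citet{Wendel} in the form
\begin{equation}
\sqrt{x/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x,\qquad x\ge1/2. \label{wendel}
\end{equation}
Under (\ref{prior}), $u=1/g$ has the gamma distribution with shape $\nu/2$ and
rate $\nu\tau^2/2$. Its moments
$a_K=E u^{K/2}=(\nu\tau^2/2)^{-K/2}\,\Gamma((\nu+K)/2)/\Gamma(\nu/2)$ therefore
satisfy
\begin{equation}
\sqrt{\frac{\nu+K}{2\nu\tau^2}}\le\frac{a_{K+1}}{a_K}\le
\sqrt{\frac{\nu+K}{\nu\tau^2}}\le\sqrt2\,\omega,\qquad 0\le K\le p .
\label{aK}
\end{equation}

\subsection{Auxiliary Results}
\begin{lemma}\label{lm_ratio}
On $G$ the following hold for all $\alpha\subset\alpha'$, where $K=p(\alpha)$,
$k=p(\alpha')-K$ and $Y=Y(\alpha,\alpha')$.

(i) $m_{\alpha'}/m_\alpha\le(\sqrt2\,\omega)^kY$.

(ii) $m_{\alpha'}/m_\alpha\ge(c/n)^kY^\theta$. If $K\ge\lfloor p/2\rfloor$,
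then $m_{\alpha'}/m_\alpha\ge(c\,\omega)^kY^\theta$.

(iii) If $\nu\tau^2\ge np$, then
$c\le m_\alpha/(m_\emptyset a_K\rho_\alpha^{-(n-1)/2})\le1$.
\end{lemma}

Part (iii) is a rough version of \citet[Result 2.1]{Muk}.

\begin{proof}
Write $\rho=\rho_\alpha$, $\rho'=\rho_{\alpha'}$ and
$\varphi(u)=(1+u)^{(n-1-K)/2}(1+u/\rho)^{-(n-1)/2}$. Then $\varphi(0)=1$ and
$-n/(2\rho)\le(\log\varphi)'\le0$. Let $\mathcal G$ be the gamma distribution
with shape $(\nu+K)/2$ and rate $\nu\tau^2/2$. Substituting $u=1/g$ in
(\ref{marg}) gives
\[
m_\alpha/m_\emptyset=a_K\,\rho^{-(n-1)/2}\int\varphi\,d\mathcal G .
\]
The integral is at most $1$. By Jensen's inequality it is at least
$\exp\{-n(\nu+K)/(2\rho\nu\tau^2)\}$. This proves (iii).

The posterior distribution of $u$ under $M_\alpha$ is proportional to
$\varphi\,d\mathcal G$. With $E_\alpha$ denoting its expectation,
\begin{equation}
\frac{m_{\alpha'}}{m_\alpha}=E_\alpha\left[\Big(\frac u{1+u}\Big)^{k/2}
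\Big(\frac{u+\rho}{u+\rho'}\Big)^{(n-1)/2}\right]. \label{ratio}
\end{equation}
As $\varphi$ is nonincreasing, this posterior is stochastically smaller than
$\mathcal G$. So (\ref{ratio}) is at most $Ya_{K+k}/a_K$, and (i) follows from
(\ref{aK}).

As $\varphi(u)e^{nu/(2\rho)}$ is nondecreasing, the posterior is stochastically
larger than the gamma distribution with the same shape and with rate
$\nu\tau^2/2+n/(2\rho)\le C\nu\tau^2$. The shape is at least $1/2$. Hence, with
posterior probability at least $1/2$,
\[
c\,\frac{\nu+K}{\nu\tau^2}\le u\le C\,\frac{\nu+K}{\nu\tau^2}\le\frac{Cp}n .
\]
For such $u$ we have $\vartheta=\rho'/(u+\rho')\ge\theta$, and
\[
\frac{u+\rho}{u+\rho'}=(1-\vartheta)+\vartheta\frac\rho{\rho'}
\ge\Big(\frac\rho{\rho'}\Big)^{\vartheta}
\ge\Big(\frac\rho{\rho'}\Big)^{\theta}.
\]
Finally, $(\nu+K)/(\nu\tau^2)$ is always at least $n^{-2}$, and it is at least
$\omega^2/2$ when $K\ge\lfloor p/2\rfloor$. Inserting these bounds in
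(\ref{ratio}) proves (ii) for $k\ge1$. The case $k=0$ is trivial.
\end{proof}

\begin{lemma}\label{lm_under}
On $G$, $\Pi(\A_2)\le e^{-c\Delta}\,\Pi(\alpha')$ for every
$\alpha'\supset\ac$.
\end{lemma}

\begin{proof}
We have $S_{\alpha'}-S_F\le\|P_F\en\|^2\le2p$, so
$Y(\alpha',F)\le e^{Cp}$. For $\alpha\in\A_2$,
\[
S_\alpha-S_F=\|(P_F-P_\alpha)\yn\|^2\ge(\sqrt\Delta-\sqrt{2p})^2\ge\Delta/2 .
\]
Since $\Delta\le Mn$, this gives $Y(\alpha,F)\ge e^{c\Delta}$. Comparing both
models with $F$ by Lemma \ref{lm_ratio}, we get
$m_\alpha/m_{\alpha'}\le(Cn)^pe^{-c\Delta}$. Now sum over at most $2^p$ models
and use (A.3) and (A.4).
\end{proof}

\begin{lemma}\label{lm_mom}
For nonrandom $\ac\subset\alpha\subset\alpha'$ with
$k=p(\alpha')-p(\alpha)\ge1$,
\[
E\big[\{(\sqrt2\,\omega)^kY(\alpha,\alpha')\}^\theta\big]\le(C\lambda/p)^k .
\]
Consequently, if $Z_L$ is the sum of $\Pi(\alpha)/\Pi(\ac)$ over all
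$\alpha\supset\ac$ with $p(\alpha)-p(\ac)>L$, then for $L\ge0$
\begin{equation}
E\big[1_G\,Z_L^\theta\big]\le C\sum_{k>L}\frac{(C\lambda)^k}{k!}. \label{ZL}
\end{equation}
\end{lemma}

\begin{proof}
Whatever the design, $S_{\alpha'}/S_\alpha$ has the beta distribution with
parameters $N/2$ and $k/2$, where $N=n-1-p(\alpha')$. Put
$D=\{N-\theta(n-1)\}/2$. Since $p=O(n^b)$, we have $D\ge n/(4\log n)$. By
(\ref{wendel}),
\[
E\,Y(\alpha,\alpha')^\theta=\frac{\Gamma(N/2+k/2)}{\Gamma(N/2)}\,
\frac{\Gamma(D)}{\Gamma(D+k/2)}\le\Big(\frac nD\Big)^{k/2}
\le(4\log n)^{k/2}.
\]
Also $\omega^\theta\le e\,\omega$ by (\ref{omega}). This proves the first
claim. The second follows from Lemma \ref{lm_ratio}(i), (A.4), the
subadditivity of $x\mapsto x^\theta$ and the bound $\binom pk\le p^k/k!$.
\end{proof}

The last lemma is the standard bottleneck argument
\citep[see, e.g.,][Chapter 7]{LP}.

\begin{lemma}\label{lm_bottle}
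Let a Markov chain on a finite set start at $x$, and let each of its kernels
preserve a positive measure $W$. Then it visits a set $\mathcal B$ at one of
the times $1,\ldots,t$ with probability at most $t\,W(\mathcal B)/W(x)$.
\end{lemma}

\begin{proof}
The initial law is bounded by the measure $W/W(x)$. By invariance, so is the
law at each later time.
\end{proof}

\subsection{Proof of Theorem \ref{thm_fast}}
If $\lambda\to0$, then (\ref{ZL}) gives $Z_0\pto0$. Together with Lemma
\ref{lm_under} this shows that $\Pi(\ac)\pto1$.

Let $j_1,j_2,\ldots$ be the coordinates updated. Under either scan they are
independent of $\yn$. Define
\[
\zeta_s=\ac\cup\big(\alpha_0\smallsetminus\{j_1,\ldots,j_s\}\big),\qquad s\ge0.
\]
Let $\varepsilon_s$ be the probability, given $\yn$ and the scan, that an
update of $\zeta_{s-1}$ at $j_s$ does not produce $\zeta_s$. If $j_s\in\ac$,
the other outcome lies in $\A_2$, so $\varepsilon_s\le e^{-c\Delta}$ on $G$ by
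Lemma \ref{lm_under}. If $j_s\notin\ac$, the other outcome is
$\zeta_s\cup\{j_s\}$. In that case, on $G$,
\[
\varepsilon_s\le\min\Big\{1,\frac{\Pi(\zeta_s\cup\{j_s\})}{\Pi(\zeta_s)}\Big\}
\le C\big\{\sqrt2\,\omega\,Y(\zeta_s,\zeta_s\cup\{j_s\})\big\}^\theta
\]
by Lemma \ref{lm_ratio}(i), (A.4) and $\min\{1,x\}\le x^\theta$. Given the
scan, both models are nonrandom and contain $\ac$, so Lemma \ref{lm_mom}
applies. Considering the first time at which $\alpha_s\ne\zeta_s$, we obtain
\begin{equation}
E\big[1_G\Pr(\alpha_t\ne\zeta_t\,|\,\yn)\big]
\le\sum_{s\le t}E[1_G\,\varepsilon_s]
\le t\,(C\lambda/p+e^{-c\Delta}). \label{path}
\end{equation}

For the systematic scan $\zeta_p=\ac$, and (\ref{path}) tends to zero at $t=p$.
This proves (i).

For the random scan let $t=\lfloor p(\log q_0+x)\rfloor=O(p\log p)$. Then
(\ref{path}) tends to zero if $\lambda\log p\to0$. As $\Pi(\ac)\pto1$, it
follows that $d(t)-\Pr(\zeta_t\ne\ac)\pto0$. The number of elements of
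$\alpha_0\smallsetminus\ac$ not yet visited at time $t$ has $i$th factorial
moment
\[
q_0(q_0-1)\cdots(q_0-i+1)(1-i/p)^t\longrightarrow e^{-ix}.
\]
It is therefore asymptotically Poisson with mean $e^{-x}$, which proves (ii).
\qed

\subsection{Proof of Result \ref{res_null}}\label{sec_design}
We first describe the true regressors. They are the same in all three examples.
Let $p_c=\lfloor p/2\rfloor$, $q=p-p_c$ and $\ac=\{1,\ldots,p_c\}$. Take
orthonormal vectors $\bff_1,\ldots,\bff_{p_c}$ orthogonal to ${\bf 1}$, and put
\[
\bx_j=\bff_j\quad(j<p_c),\qquad
\bx_{p_c}=n^{-1}\bff_{p_c}-\sum_{j<p_c}\bff_j,\qquad
\mun=n^{3/2}\sum_{j\le p_c}\bx_j=\sqrt n\,\bff_{p_c}.
\]
The $q$ redundant regressors will be linearly independent vectors in the
orthogonal complement $\mathcal V$ of
$\{{\bf 1},\bff_1,\ldots,\bff_{p_c}\}$. For the present proof any such vectors
will do.

If $p_c\notin\alpha$, then $P_\alpha\mun={\bf 0}$. If $\alpha$ omits some
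$j<p_c$, then $\|P_\alpha\mun\|$ is at most the length of the projection of
$\mun$ on $n^{-1}\bff_{p_c}-\bff_j$. Hence $\|P_\alpha\mun\|^2\le1/n$ for all
$\alpha\in\A_2$. Thus (A.1) and (A.3) hold, with $\Delta\ge n-1$.

Let $\mathcal B$ be the set of models of size $p_c-1$, which is contained in
$\A_2$. On $G$, for $\alpha\in\mathcal B$, we have
$S_\emptyset-S_\alpha\le\|P_\alpha\yn\|^2\le5p$, and so
$Y(\emptyset,\alpha)\le e^{Cp}$. By Lemma \ref{lm_ratio}(i) and (\ref{omega}),
\[
\Pi(\mathcal B)/\Pi(\emptyset)\le2^p(\sqrt2\,\omega)^{p_c-1}e^{Cp}\le n^{-2cp}
\]
for some $c>0$. By Lemma \ref{lm_bottle}, the sampler reaches $\mathcal B$
within $n^{cp}$ steps with probability at most $n^{-cp}$. Until it does, it is
in $\A_2$, whose posterior probability tends to zero by Lemma \ref{lm_under}.
\qed

\subsection{Proof of Theorem \ref{thm_true}}
{\it Part (i).} Let $L=\lceil C_1\lambda\rceil$, and let $\Omega$ be the set of
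$\alpha\supset\ac$ with $p(\alpha)-p(\ac)\le L$. If $C_1$ is large, the right
side of (\ref{ZL}) tends to zero. With Lemma \ref{lm_under} this gives
$\Pi(\Omega)\pto1$. Applying Markov's inequality to (\ref{ZL}) with $L=0$, we
also get $\Pi(\ac)\ge e^{-C\lambda}$ w.h.p. Lemma \ref{lm_ratio}(ii) then shows
that w.h.p.
\begin{equation}
\min_{\alpha\in\Omega}\Pi(\alpha)\ge n^{-C\lambda}. \label{minPi}
\end{equation}

The transition operator $T$ of the random scan is an average of orthogonal
projections in $L^2(\Pi)$. It is therefore self-adjoint with spectrum in
$[0,1]$. The density of $\alpha_t$ with respect to $\Pi$ is $f_t=T^tf_0$, where
$f_0=1_{\{\ac\}}/\Pi(\ac)$. The spectral theorem gives
\[
f_t(\ac)=\langle f_0,T^tf_0\rangle\ge\langle f_0,1\rangle^2=1,\qquad
\langle f_t,(I-T)f_t\rangle\le\frac{\|f_0\|^2}{2t}=\frac1{2t\,\Pi(\ac)}.
\]
On the other hand,
\[
\langle f_t,(I-T)f_t\rangle=\sum
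\frac{\Pi(\alpha)\Pi(\alpha')}{p\{\Pi(\alpha)+\Pi(\alpha')\}}\,
\{f_t(\alpha)-f_t(\alpha')\}^2,
\]
where the sum runs over unordered pairs of models that differ in one regressor.
By (\ref{minPi}), every such pair in $\Omega$ has
$|f_t(\alpha)-f_t(\alpha')|\le n^{C\lambda}/\sqrt t$. Each model in $\Omega$ is
joined to $\ac$ by at most $L$ deletions. Hence
\[
d(t)=\sum_\alpha\Pi(\alpha)\{1-f_t(\alpha)\}_+
\le1-\Pi(\Omega)+L\,n^{C\lambda}/\sqrt t ,
\]
which proves (i).

\vskip5pt
{\it Part (ii).} We take the true regressors of Section \ref{sec_design}. Let
$r=\lfloor c_0\lambda/\log\log n\rfloor$, with a constant $c_0>0$ to be chosen.
Then $r\to\infty$, $r=o(p)$ and
\begin{equation}
r/\kappa\sim c_0\sqrt{\log n}/\log\log n. \label{rk}
\end{equation}
Split the redundant indices into sets $J_1$ and $J_2$, each of size at least
$p/5$. Choose an $r$-dimensional subspace $\mathcal W$ of $\mathcal V$ and
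vectors $\bw_j\in\mathcal W$, $j\in J_1\cup J_2$, any $r$ of which are linearly
independent. Choose orthonormal vectors $\bv_j\in\mathcal V$ orthogonal to
$\mathcal W$, and put
\[
\bx_j=\bw_j+\epsilon\,\bv_j\quad(j\in J_1),\qquad
\bx_j=\bw_j+\epsilon^2\bv_j\quad(j\in J_2).
\]
As $\epsilon\to0$, the span of $\{\bx_j:j\in A\}$ has the following limits.
\begin{itemize}
\item[(a)] If $|A|\le r$, it converges to a subspace of $\mathcal W$.
\item[(b)] If $A=A_1\cup A_2$, where $A_i\subset J_i$ and $|A_2|=r$, it
converges to the sum of $\mathcal W$ and the span of $\{\bv_j:j\in A_1\}$. To
see this, for $j\in A_1$ write $\bw_j=\sum_{i\in A_2}c_{ji}\bw_i$, and note
that $\epsilon^{-1}(\bx_j-\sum_ic_{ji}\bx_i)\to\bv_j$.
\end{itemize}
Fix $\epsilon>0$, depending on $n$, so small that all the corresponding
projections are within $n^{-2}$ of their limits in operator norm. For a set $A$
of redundant indices write
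\[
V(A)=\Pi(\ac\cup A)/\Pi(\ac),\qquad Q_A=S_{\ac}-S_{\ac\cup A}.
\]
Here $Q_A$ is the squared length of the projection of $\en$ on the span of
$\{\bx_j:j\in A\}$.

{\it Small models.} The projection of $\en$ on $\mathcal W$ has squared length
at most $2r$ w.h.p. By (a), we then have $Q_A\le2r+1$ and
$Y(\ac,\ac\cup A)\le e^{Cr}$ whenever $|A|\le r$. Lemma \ref{lm_ratio}(i) gives
$\sum_{|A|=k}V(A)\le e^{Cr}(\sqrt2\kappa)^k/k!$ for $k\le r$. By (\ref{rk}),
\begin{equation}
\sum_{|A|\le r}V(A)\le e^{Cr}=e^{o(\lambda)},\qquad
\sum_{r/2\le|A|\le r}V(A)\le e^{Cr}\Big(\frac\kappa r\Big)^{r/2}
\le e^{-c_0\lambda/5}. \label{small}
\end{equation}

{\it Large models.} The variables $z_j=\bv_j'\en$ are independent standard
normal. For $A$ as in (b) we have $Q_A\ge\sum_{j\in A_1}z_j^2-1$ on $G$. Also
$S_{\ac}\le(n-1)(1+1/\log n)$ w.h.p., and then
\[
Y(\ac,\ac\cup A)^\theta\ge\exp\Big\{\frac{\theta(n-1)Q_A}{2S_{\ac}}\Big\}
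\ge\exp\Big\{\Big(1-\frac2{\log n}\Big)\frac{Q_A}2\Big\}.
\]
Put $\ell=2\log(1/\omega)\le2\log n$ and
$\xi_j=\omega\,e^{z_j^2/2}\,1\{z_j^2\le\ell\}$. Summing the second bound of
Lemma \ref{lm_ratio}(ii) over all sets as in (b), we get
\[
\sum_AV(A)\ge c\binom{|J_2|}{r}(c\,\omega)^r\prod_{j\in J_1}(1+c\,\xi_j).
\]
The $\xi_j$ are independent and lie in $[0,1]$. Their mean is
$\omega\sqrt{2\ell/\pi}\ge c\lambda/p$, by (\ref{omega}). By Chebyshev's
inequality the product is at least $e^{c_1\lambda}$ w.h.p., where $c_1>0$ does
not depend on $c_0$. By (\ref{rk}), the factor in front of the product is at
least $(c\kappa/r)^r\ge(\log n)^{-r}\ge e^{-c_0\lambda}$. Choosing $c_0=c_1/2$,
we have w.h.p.
\begin{equation}
\sum_AV(A)\ge e^{c_0\lambda}. \label{large}
\end{equation}

{\it Conclusion.} Let $\mathcal S=\{\ac\cup A:|A|<r/2\}$. By (\ref{small}) and
(\ref{large}), $\Pi(\mathcal S)\pto0$. Since $\kappa\le r/2$, a $\kappa$-local
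sampler can leave $\mathcal S$ only by entering
\[
\mathcal B=\A_2\cup\{\ac\cup A:r/2\le|A|\le r\}.
\]
By (\ref{small}) and Lemma \ref{lm_under},
$\Pi(\mathcal B)/\Pi(\ac)\le e^{-c_0\lambda/5}+e^{-cn}$ w.h.p. As
$\lambda=o(n)$, Lemma \ref{lm_bottle} shows that the sampler is still in
$\mathcal S$ after $\lfloor e^{c_0\lambda/10}\rfloor$ steps, with conditional
probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm_all}}
{\it Step 1. Reduction to a birth and death chain.} We again take the true
regressors of Section \ref{sec_design}. Let $\bv_1,\ldots,\bv_q$ be orthonormal
in $\mathcal V$, and put
\[
\bx_{p_c+j}=\sum_{l=1}^q(\epsilon j)^{l-1}\bv_l,\qquad j=1,\ldots,q.
\]
Take any $k$ of these vectors. Inverting a $k\times k$ Vandermonde matrix, we
see that their span has a basis $\epsilon^{l-1}\bv_l+O(\epsilon^k)$,
$l\le k$. So the span converges to that of $\bv_1,\ldots,\bv_k$ as
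$\epsilon\to0$. Fix $\epsilon>0$ such that all the corresponding projections
are within $e^{-n}$ of their limits.

Let $S^{(k)}$ and $m^{(k)}$ be the residual sum of squares and the marginal
density of the model formed by the true regressors and
$\bv_1,\ldots,\bv_k$. By (\ref{marg}), the derivative of $\log m_\alpha$ with
respect to $\rho_\alpha$ is at most $n/(2\rho_\alpha)$ in absolute value. Hence
on $G$ we have $m_{\ac\cup A}=m^{(|A|)}\{1+O(ne^{-n})\}$, uniformly in $A$.

Consider the idealized sampler that never deletes a true regressor and uses
$m^{(|A|)}$ in place of $m_{\ac\cup A}$. By the last estimate and Lemma
\ref{lm_under}, each of its transitions is within $e^{-cn}$ of the actual one
in total variation on $G$. The same is true of its stationary distribution.
Since $t_ne^{-cn}\to0$, it suffices to prove the theorem for the idealized
sampler.

For this sampler the number of redundant regressors is a Markov chain on
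$\{0,\ldots,q\}$ with steps $0$ and $\pm1$. It preserves the measure
$W_k=\binom qk m^{(k)}$. By Lemma \ref{lm_ratio}(iii), after $W$ is multiplied
by a factor free of $k$, we have on $G$
\begin{equation}
\log W_k=U(k)+O(1),\qquad
U(k)=\log\binom qk+\log a_{p_c+k}-\frac{n-1}2\log S^{(k)}. \label{U}
\end{equation}

{\it Step 2. The potential.} The ratios $S^{(k)}/S^{(k-1)}$ are independent
beta variables with parameters $N_k/2$ and $1/2$, where $N_k=n-1-p_c-k$. Put
$\eta_k=-\frac{n-1}2\log(S^{(k)}/S^{(k-1)})$. With $\psi$ the digamma function,
the $i$th cumulant of $\eta_k$ is
\[
\Big(-\frac{n-1}2\Big)^i
\Big\{\psi^{(i-1)}\Big(\frac{N_k}2\Big)
-\psi^{(i-1)}\Big(\frac{N_k+1}2\Big)\Big\}
\longrightarrow\frac{(i-1)!}2 ,
\]
uniformly in $k$. The same formula gives $E\eta_{k+1}-E\eta_k=O(1/n)$. Thus $U$
has independent increments, with variances tending to $1/2$, bounded fourth
central moments, and means
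\[
D_k=\log\frac{q-k+1}k+\log\frac{a_{p_c+k}}{a_{p_c+k-1}}+E\eta_k .
\]
Note that $\kappa=o(p)$. By (\ref{aK}), there are constants $c_2<C_2$ such that
$D_k\ge1$ for $k\le c_2\kappa$ and $D_k\le-1$ for $k\ge C_2\kappa$. Between
these limits,
\[
D_{k+1}-D_k=-1/k+O(k^{-2}+p^{-1})=-\{1+o(1)\}/k ,
\]
because the second differences of $\log a_K$ are $O(1/p)$ for $K\ge p_c$. So
there is a nonrandom integer $k^*$ of exact order $\kappa$ with
$D_{k^*}=O(1/\kappa)$, and between these limits
$D_k=-\{1+o(1)\}\log(k/k^*)+O(1/\kappa)$.

Put $h=(k^*)^{1/3}$ and
$H_n(s)=\{U(k^*+\lfloor sh^2\rfloor)-U(k^*)\}/h$. By the invariance principle
for sums of independent variables, $H_n$ converges weakly on every interval
$[-R,R]$ to
\[
H(s)=B(s)/\sqrt2-s^2/2,
\]
where $B$ is a two-sided standard Brownian motion.

For $x\ge h^2$ and $x\le|k-k^*|\le2x$, the bounds on $D_k$ show that
$U(k)-U(k^*)$ has mean at most $-c\min\{x^2/\kappa,x\}$. Its variance is at
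most $Cx$. We apply Kolmogorov's inequality for
$x=2^i\lfloor Rh^2\rfloor$, $i\ge0$, and sum. For large $R$ this gives
\begin{equation}
\Pr\Big\{\sup_{|s|\ge R}H_n(s)>-1\Big\}
\le C\sum_x\Big(\frac{\kappa^2}{x^3}+\frac1x\Big)\le\frac C{R^3}+o(1).
\label{tail}
\end{equation}

{\it Step 3. A barrier between the start and the peak.} Let
$k_0=p(\alpha_0)-p_c$. It is enough to argue along subsequences on which
$(k_0-k^*)/h^2$ converges to some $s_0\in[-\infty,\infty]$.

Almost surely $H$ has a unique maximizer $\hat s$ \citep{KP}, and $\hat s$ has
a density \citep{Groeneboom}. Therefore $\hat s\ne s_0$ almost surely. Also,
$H$ is almost surely monotone on no interval. On the event $|\hat s|<R$ we can
thus find points $s_1,s_2$ between $s_0$ and $\hat s$, and a number
$\delta\in(0,1)$, such that:
\begin{itemize}
\item[(a)] $s_1,s_2\in(-R,R)$, and $s_1$ lies strictly between $s_0$ and $s_2$;
\item[(b)] $H(s_2)<H(s_1)-\delta$;
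\item[(c)] $\sup_IH<\sup_{[-R,R]}H-\delta$, where $I$ is whichever of
$[-R,s_2]$ and $[s_2,R]$ contains $s_1$.
\end{itemize}
For fixed $R$ and $\delta$, the paths that admit such $s_1,s_2$ form an open
set in the uniform norm. Given $\varepsilon>0$, choose $R$ large and then
$\delta$ small. By weak convergence and (\ref{tail}), for large $n$ the
following has probability at least $1-\varepsilon$: $G$ holds, $H_n$ satisfies
(a)--(c) for some $s_1,s_2$, and $H_n\le-1$ outside $[-R,R]$.

On this event put $k_i=k^*+\lfloor s_ih^2\rfloor$ for $i=1,2$. Requiring in
addition that $|s_1-s_0|>\delta$, as we may, we have $k_1$ between $k_0$ and
$k_2$ for large $n$. The chain must then visit $k_1$ before it can reach $k_2$.
By the strong Markov property, Lemma \ref{lm_bottle}, (\ref{U}) and (b), it
reaches $k_2$ within $t_n$ steps with probability at most
\[
t_nW_{k_2}/W_{k_1}\le C\,t_n\,e^{-\delta h}\longrightarrow0 .
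\]
By (c), the bound outside $[-R,R]$ and $H_n(0)=0$, every $k$ on the same side
of $k_2$ as $k_0$ has $W_k\le Ce^{-\delta h}\max_lW_l$. The stationary
probability of that side is therefore at most $Cp\,e^{-\delta h}$. This tends
to zero, since $h/\log n\to\infty$. Hence $d(t_n)\ge1-o(1)$ with probability at
least $1-\varepsilon$, and $\varepsilon$ was arbitrary. \qed

\end{document}
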